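\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\sv}{\mathsf s}
\newcommand{\tv}{\mathsf t}
\newcommand{\plus}{|{+}\rangle}

\begin{document}

\title{Super-Quadratic Speedups by Short-Path Quantum Algorithms\\ on Black-Box Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The short-path algorithm of Hastings and of Dalzell, Pancotti, Campbell and Brand\~ao was proposed as a route to super-quadratic quantum speedups for exact optimization. Le Gall and Tamaki showed that its proven running times for constraint satisfaction are matched classically up to a square. This left open whether the algorithm itself can always be dequantized.

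We prove that for black-box cost functions it cannot. For every constant $C$ there are $\delta>0$ and, for infinitely many $n$, a family of cost functions on $n$ bits that the short-path algorithm minimizes in time $2^{\delta n}$, while every classical algorithm needs $2^{C\delta n}$ evaluations. The same separation holds for adiabatic optimization with a transverse field and a linear schedule. Earlier black-box separations for adiabatic optimization have subexponential lower bounds, so they do not compare exponents.

Our instances satisfy the low-energy-density condition used in earlier analyses, but they are not constraint satisfaction problems. Our bound on the spectral gap is exponentially small, whereas Dalzell et al.\ assume a gap of $1/n$. The cost of this gap is included in the running time.
\end{abstract}

\tableofcontents
\newpage

% ==================================================
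\section{Introduction}

\subsection{Background}
Quantum search gives a square-root speedup over many classical exponential-time algorithms. A \emph{super-quadratic} speedup means a quantum running time $2^{\delta n}$ on instances whose best classical exponent exceeds $2\delta$. The short-path algorithm \cite{Hastings18,DPCB23} is one of the main candidates for such a speedup in exact optimization.

\paragraph{The short-path algorithm.}
We use the version of Dalzell, Pancotti, Campbell and Brand\~ao \cite{DPCB23}. Its input is a cost function $H\colon\{0,1\}^n\to\mathbb Q$ with mean zero, its minimum $\Hmin<0$, and parameters $\eta,b\in(0,1)$. Let $X=\sum_i X_i$ be the transverse field and $\plus$ the uniform superposition. Put
\[
H_b=-\frac Xn+b\,g_\eta\!\left(\frac{H}{|\Hmin|}\right),
\qquad
g_\eta(y)=\min\left\{0,\frac{y+1-\eta}{\eta}\right\}.
\]
Let $\psi_b$ be the positive unit ground state of $H_b$. Its energy is at most $-1$. The algorithm makes two ``jumps'' by phase estimation and amplitude amplification. The first goes from $\plus$ to $\psi_b$. The second goes from $\psi_b$ to the span of the minimizers, whose projector we denote by $\Pi^\ast$.

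\begin{theoremA}[Algorithm 1 and Proposition 1 in \cite{DPCB23}]\label{th:dpcb}
Let $\Delta,\chi\in(0,1]$ be given. Suppose that the second smallest eigenvalue of $H_b$ is at least $-1+\Delta$, and that $\langle +|\psi_b\rangle\ge\chi$ and $\|\Pi^\ast\psi_b\|\ge\chi$. Then the short-path algorithm outputs a minimizer with high probability, using $\mathrm{poly}(n)/(\Delta\chi)$ gates and evaluations of $H$.
\end{theoremA}

Ref.~\cite{DPCB23} applies this with $\Delta=1/n$. Its analysis rests on the low-energy-density condition
\begin{equation}\label{eq:star}
|T_\eta|\le 2^{(1-\gamma)n},\qquad T_\eta=\{x:H(x)\le(1-\eta)\Hmin\},\tag{$\star$}
\end{equation}
and gives running times $2^{(1-c)n/2}$ for classes of MAX-E$k$-LIN2 and MAX-$k$-CSP instances.

\paragraph{Dequantization.}
Le Gall and Tamaki \cite{LT26} solved the same classes classically in time $2^{(1-c')n}$ with $c'>c$. Their algorithm samples from $T_\eta$ and searches near each sample. Ozgul and Chakrabarti \cite{OC26} then gave a generalization of the short-path algorithm that is super-quadratically faster than this particular classical algorithm. These results compare upper bounds with upper bounds. They do not tell us whether a better classical algorithm can always catch up.

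\paragraph{Main question.}
Once its parameters are set, the short-path algorithm uses $H$ only by evaluating it. A general dequantization should need no more than this, which suggests the following question.
\begin{center}
\emph{Can the short-path algorithm be super-quadratically faster\\ than every classical algorithm with the same access to $H$?}
\end{center}

\subsection{Statement of the results}
The answer is yes, and the degree of the speedup can be any constant. Below, $H$ is a black box whose values have $O(n)$ bits. Quantum time counts gates and evaluations. Classical algorithms are randomized, may know the family of instances, and pay only for evaluations.

\paragraph{First result: the short-path algorithm.}
\begin{theorem}\label{th:main}
For every $C\ge2$ there are constants $\delta,\gamma>0$ such that, for infinitely many $n$, there are $b\in(0,1)$ and a family $\mathcal H_n$ of black-box cost functions on $n$ bits with the following properties.
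\begin{enumerate}
\item Every $H\in\mathcal H_n$ has a unique minimizer and satisfies \eqref{eq:star} with $\eta=1/2$.
\item On every $H\in\mathcal H_n$, the short-path algorithm with parameters $\eta=1/2$ and $b$ finds the minimizer with high probability in time $2^{\delta n}$. It is run with a gap bound $\Delta=2^{-\Theta(n)}$, and the time includes the factor $1/\Delta$.
\item Every classical algorithm that finds the minimizer of each $H\in\mathcal H_n$ with probability at least $1/2$ needs at least $2^{C\delta n}$ evaluations.
\end{enumerate}
One can take $\delta\ge 2^{-O(C\log C)}$.
\end{theorem}

In particular, there is no constant $C$ for which a short-path running time $T$ can always be converted into a black-box classical running time $T^C2^{o(n)}$. The path in Theorem~\ref{th:main} is short in the usual sense, since $\langle+|\psi_b\rangle=1-o(1)$.

\paragraph{Second result: adiabatic optimization.}
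The adiabatic algorithm \cite{FGGS00} for a cost function $F$ evolves $\plus$ under $-(1-s)X/n+sF$, with $s$ increasing linearly from $0$ to $1$, and then measures.

\begin{theorem}\label{th:adiabatic}
For every $C\ge2$ there is $\delta>0$ such that, for infinitely many $n$, there is a family of black-box functions $F\colon\{0,1\}^n\to[-1,0]$ with the following properties. The adiabatic algorithm finds the minimizer of each $F$ with probability at least $0.9$ in time $2^{\delta n}$. Every classical algorithm that does so with probability at least $1/2$ needs at least $2^{C\delta n}$ evaluations.
\end{theorem}

\paragraph{Scope.}
Both theorems are unconditional query separations. They make no claim about low-degree polynomials, so they are consistent with \cite{LT26}. They also make no claim about instances with an inverse-polynomial gap. The constants $\delta$ that the proof gives are very small.

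\subsection{Overview of the techniques}

\paragraph{Mazes.}
A \emph{maze} is a bounded-degree graph with an entrance, an exit and a hidden positive function $u$. A query at a vertex $v$ returns its neighbors and the ratio $\sum_{v'\sim v}u(v')/u(v)$. This ratio suffices to define a Hamiltonian with ground state $u$. When it takes the same value at most vertices, it tells a classical algorithm very little.

\paragraph{A self-similar maze.}
We start with one edge. In each of $r$ rounds we subdivide every edge and attach a dead-end corridor of length $\ell$ at its midpoint. Each vertex is then blown up into a large class of vertices. Along a corridor the classes grow by a factor $14$ per step, while $u^2$ falls by a factor $16$. A random walk is therefore drawn to the dead end, and the ground state is not. The quantum cost is $2^{O(r)}$, with an exponent that does not depend on $\ell$.

Subdivision is what makes corridors of constant length sufficient. A path across one edge passes $2^{p-1}$ corridors created $p$ rounds later. An explorer that ignores them survives with probability doubly exponentially small in $p$. An explorer that tests for them must cross $\ell$ smaller copies of the same structure. We turn this alternative into a lower bound $A^{\Omega(r)}$, where $A\to\infty$ as $\ell\to\infty$. The maze has only $2^{O(\ell r)}$ vertices.

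\paragraph{From a maze to a cost function.}
We draw the maze in a cube of dimension $n=O(\ell r)$ as a set of isolated potential wells, so that tunneling between consecutive wells reproduces the edges. A funnel connects the entrance to the bulk of the cube. We choose the ground state first and derive the potential from it. The spectral analysis then reduces to one Poincar\'e inequality. In summary,
\[
\boxed{\text{quantum time }2^{O(r)}}\qquad
\boxed{\text{classical queries }A^{\Omega(r)}}\qquad
\boxed{n=\Theta(\ell r)}\,.
\]

\subsection{Related work and organization}

\paragraph{Other related works.}
The idea of misleading classical algorithms by recursively attached trees of small spectral weight is due to Hastings \cite{Hastings21}. Gily\'en, Hastings and Vazirani \cite{GHV21} developed it into a separation between polynomial-time adiabatic computation without a sign problem and $\exp(n^{1/5-o(1)})$ classical queries. Theirs is the closest earlier work. It builds on the welded trees of Childs et al.\ \cite{CCDFGS03}, and was extended to guided ground-state problems by Hamoudi, Le Borgne and Teganahally Sridhara \cite{HLT26}. From this line we take the decoy idea, the trees at the entrance and exit, and the reduction to exploring a tree. In \cite{GHV21,HLT26} the depth of each decoy grows with the number of rounds, which limits the bounds to $2^{n^c}$ with $c<1$.

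Leng, Wu, Wu and Zheng \cite{LWWZ25} and Zheng \cite{Zheng26} obtained subexponential separations for black-box cost functions. All these separations are compatible with a classical simulation in time $T^2 2^{o(n)}$, which Theorems~\ref{th:main} and~\ref{th:adiabatic} rule out. For MAX-$k$-SAT itself, classical algorithms with running time $2^{(1-c)n}$ on all instances are now known \cite{ALPPW26,Fischer26}. They use the clauses and are not black-box algorithms.

Our function $u$ comes from spectral decimation \cite{RT83}. Tunneling between isolated wells of the cube is the impurity-band model studied in \cite{Smelyanskiy20}. We also use the Birman--Schwinger principle and canonical paths \cite{DS91}, and give the required arguments in full.

\paragraph{Organization of the paper.}
Section~\ref{sec:framework} converts mazes into cost functions. Section~\ref{sec:maze} constructs hard mazes. Section~\ref{sec:proof} combines the two. Section~\ref{sec:details} proves the deferred estimates, and Section~\ref{sec:conclusion} concludes.

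% ==================================================
\section{From Mazes to Cost Functions}\label{sec:framework}

\subsection{Mazes and the embedding theorem}
An \emph{$(m,\Lambda)$-maze} is a bipartite multigraph of maximum degree at most $31$ whose vertices have distinct names in $\{0,1\}^m$. We call its two sides even and odd. It has two distinct vertices $\vin$ and $\vout$, where $\vin$ is even and has name $0^m$. It also has a function $u$ from the vertices to $[2^{-m},1]$ such that:
\begin{enumerate}
\item[(M1)] $u(\vin)=u(\vout)=1$, and $u(v)\le4u(v')$ whenever $v$ and $v'$ are adjacent;
\item[(M2)] $\sum_v u(v)^2\le\Lambda$;
\item[(M3)] every real function $f$ on the vertices satisfies
\[
\sum_v u(v)^2\bigl(f(v)-f(\vin)\bigr)^2\le\Lambda\sum_{\text{edges }vv'}u(v)u(v')\bigl(f(v)-f(v')\bigr)^2 .
\]
\end{enumerate}
The edges at a vertex occupy distinct \emph{ports} in $\{1,\dots,31\}$. A \emph{maze query} takes a string and reports whether it names a vertex $v$. If it does, the query also returns the side of $v$, whether $v=\vout$, the other endpoint and both ports of each edge at $v$, and
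\[
\sigma(v)=\sum_{\text{edges }vv'}\frac{u(v')}{u(v)} .
\]
It does not return $u(v)$. The \emph{profile} of a maze is the multiset of pairs $(\deg v,\sigma(v))$, with the pairs of $\vin$ and $\vout$ singled out.

\begin{theorem}[Embedding theorem]\label{th:embed}
There is an absolute constant $c_0$ such that the following holds whenever $m$ is sufficiently large and $10^4m\le\Lambda\le2^{m/10^6}$. There are $n\in[6000m,7000m]$ and $b\in(0,1)$, depending only on $m$ and $\Lambda$, such that every $(m,\Lambda)$-maze yields a mean-zero cost function $H$ on $n$ bits with $\Hmin=-1$ and $O(n)$-bit values. For $\eta=1/2$ it has these properties.
\begin{enumerate}
\item $H$ has a unique minimizer $x^\ast$, which determines the name of $\vout$. Moreover $|T_\eta|\le2^n/\Lambda$.
\item Given the profile, any value $H(x)$ can be computed with one maze query.
\item The second smallest eigenvalue of $H_b$ is at least $-1+\Lambda^{-c_0}$. Moreover $\langle+|\psi_b\rangle\ge1-1/\Lambda$ and $\psi_b(x^\ast)\ge\Lambda^{-c_0}$.
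\item For every $s\in[0,1]$, the spectral gap of $-(1-s)X/n+s\,g_\eta(H)$ is at least $\Lambda^{-c_0}$.
\end{enumerate}
\end{theorem}

\subsection{Construction of the cost function}

\paragraph{Parameters.}
Let $h$ be the least positive integer with $(m/h)^h\ge\Lambda^{100}$. Then $h\le m/10^4$, and minimality gives $(m/h)^h\le\Lambda^{101}$. Let $n_0$ be the least multiple of $4h$ that is at least $6m$. Put
\[
n=1000\,n_0,\qquad d=4n_0/h,\qquad \tau=(h/n)^h .
\]
Let $j_0\le n/2$ be the largest integer for which $\eps:=2n\binom n{j_0}2^{-n}$ is at most $\tau^3$. Since $m/h\le n/h\le(m/h)^2$, we have
\begin{equation}\label{eq:params}
n\le\Lambda,\qquad \Lambda^{-202}\le\tau\le\Lambda^{-100},\qquad 2^{-m}\le\tau^3/n\le\eps\le\tau^3 .
\end{equation}

\paragraph{Wells.}
Subdivide every edge of the maze into $d$ edges. Attach to $\vin$ a path with $(n-n_0)/h$ edges, called the \emph{stem}. Attach to $\vout$ one new vertex $x^\ast$. Call the resulting graph $\mathcal W$ and its vertices \emph{wells}. Define an amplitude $a$ on the wells. It equals $u$ on maze vertices, is interpolated linearly along subdivided edges, equals $1$ on the stem, and has $a(x^\ast)=\Lambda^7$.

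\begin{lemma}[Placement]\label{lem:place}
The wells can be identified with points of $\{0,1\}^n$ so that the following hold.
\begin{enumerate}
\item Adjacent wells are at Hamming distance exactly $h$. Wells at distance $j$ in $\mathcal W$ are at Hamming distance at least $\min\{jh,n_0/4\}$.
\item The stem, including $\vin$, does not depend on the maze and ends at $1^n$. The well $\vin$ and all wells off the stem have Hamming weight at most $3n_0$.
\item One maze query decides whether a point is a well, and of which kind. If the point is a maze vertex $v$, this is the query at $v$. The point $x^\ast$ determines the name of $\vout$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sub:place}.
\end{proof}

\paragraph{The funnel.}
The \emph{funnel} is the Hamming ball of radius $j_0$ around $1^n$. At distance $j\le j_0$ from $1^n$, put $a_F(x)=\binom nj^{-1/2}$. Extend $a$ and $a_F$ by zero, let $\mu=a+a_F$, and let $S$ be the support of $\mu$. There are at most $2^{2m}\le\binom n{j_0}$ wells, so
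\begin{equation}\label{eq:support}
|S|\le 2n\tbinom n{j_0}=\eps2^n .
\end{equation}

\paragraph{The potential.}
Let $L=I-X/n$. Its kernel is spanned by $\plus$, and its other eigenvalues are at least $2/n$. For $\eps'>0$ let $G_{\eps'}=(L+\eps')^{-1}$, and write $G=G_\eps$. The entries of $G_{\eps'}$ are positive and depend only on the Hamming distance $j$. We denote them by $G_{\eps'}(j)$, and put $J=G(h)$. Define
\[
\psi=G\mu,\qquad V_0(x)=\mu(x)/\psi(x).
\]
We identify functions with diagonal matrices. Then $(L-V_0)\psi=-\eps\psi$. Since $\psi$ is positive, $L-V_0$ has ground energy $-\eps$.

The potential $V_0$ depends on the whole maze, so we truncate it. Let $S_0$ be the union of the funnel and the stem, with $\vin$ removed. For $x\in S$ set
\[
\widetilde\psi(x)=
\begin{cases}
\sum_{y\in S_0\cup\{\vin\}}G(x,y)\mu(y)&\text{if }x\in S_0,\\[1mm]
G(0)a(x)+J\sum_{y\text{ adjacent to }x\text{ in }\mathcal W}a(y)&\text{otherwise.}
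\end{cases}
\]
Let $V(x)$ be $\mu(x)/\widetilde\psi(x)$ rounded up to a multiple of $2^{-3n}$, and let $V=0$ outside $S$.

\begin{lemma}[Truncation]\label{lem:trunc}
We have $G(0)\ge1$ and $\tau^2\le J\le1$. On $S$ we have $V<1$ and
\[
V_0^{-1}-J\Lambda^{-50}\le V^{-1}\le V_0^{-1}.
\]
\end{lemma}
\begin{proof}
See Section~\ref{sub:trunc}.
\end{proof}

Finally put $b=V(x^\ast)$ and $H=-(1+V/b)/2$ on $S$. Outside $S$, let $H$ be the positive constant that makes the mean zero. We show below that $x^\ast$ is the unique maximizer of $V$. It follows that
\begin{equation}\label{eq:dictionary}
\Hmin=-1,\qquad T_{1/2}=S,\qquad g_{1/2}(H)=-V/b,\qquad H_b=L-V-I .
\end{equation}

\subsection{Spectral analysis}
For a matrix $P$, let $P_S$ be its principal submatrix on $S$. Substituting $\psi=G\mu$ shows that every $f\colon S\to\mathbb R$ satisfies
\begin{equation}\label{eq:form}
\bigl\langle \mu f,(V_0^{-1}-G_S)\mu f\bigr\rangle
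=\mathcal E(f):=\sum_{\{x,y\}\subseteq S}\mu(x)\mu(y)G(x,y)\bigl(f(x)-f(y)\bigr)^2 .
\end{equation}

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
If $f(x^\ast)=0$, then $\mathcal E(f)\ge J\Lambda^{-5}\|\mu f\|^2$. Moreover $\|\mu\|^2\le2\Lambda^{14}$.
\end{lemma}
\begin{proof}
See Section~\ref{sub:poincare}.
\end{proof}

We use the Birman--Schwinger principle in the following elementary form. Let $P$ be positive semidefinite and let $D$ be nonnegative diagonal with support $S'$. For $t>0$, the identity $\|B^{\mathsf T}B\|=\|BB^{\mathsf T}\|$ gives
\begin{equation}\label{eq:bs}
P_{S'}\preceq tD^{-1}\iff\|D^{1/2}PD^{1/2}\|\le t\iff P^{1/2}DP^{1/2}\preceq tI .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:embed}]
Write $G=G^\perp+\eps^{-1}\plus\langle+|$, where $0\preceq G^\perp\preceq(n/2)I$. Let $\omega$ be the restriction of $\eps^{-1/2}\plus$ to $S$. By \eqref{eq:support} we have $\|\omega\|\le1$, and hence $\|G_S\|\le n$. For $\theta\ge0$, let $-\eps_\theta$ be the ground energy of $L-\theta V$. Lemma~\ref{lem:trunc} gives $0\le V-V_0\le J\Lambda^{-50}$, and $\eps\le\tau J$. Therefore
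\begin{equation}\label{eq:energy}
\eps\le\eps_1\le2J\Lambda^{-50}.
\end{equation}

\emph{Step 1: the well $x^\ast$ dominates.}
Let $V'$ be $V$ with its value at $x^\ast$ set to zero, and put $\kappa=J\Lambda^{-7}$. On $S\setminus\{x^\ast\}$, \eqref{eq:form} and Lemmas~\ref{lem:trunc} and~\ref{lem:poincare} give
\[
V^{-1}\succeq G+\tfrac12J\Lambda^{-5}I\succeq(1+4\kappa)G .
\]
By definition $1/b\le G(0)+\kappa$, so $bG(0)\ge1/(1+\kappa)$. Thus \eqref{eq:bs} yields
\begin{equation}\label{eq:dominate}
\|V'^{1/2}GV'^{1/2}\|\le\frac1{1+4\kappa}\le(1-\kappa)\,b\,G(0).
\end{equation}
The diagonal entries of this matrix show that $V(x)\le(1-\kappa)b$ for $x\ne x^\ast$. This proves \eqref{eq:dictionary}. Together with \eqref{eq:support} and Lemma~\ref{lem:place}, it proves Item~1.

\emph{Step 2: the gap for $\theta\ge1$.}
Here $\eps_\theta\ge\eps$. Since $\theta V\preceq L+\eps_\theta$, \eqref{eq:bs} gives $\theta\|V^{1/2}G_{\eps_\theta}V^{1/2}\|\le1$. In particular $\theta bG_{\eps_\theta}(0)\le1$.

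Consider the continuous-time random walk with generator $-L$. By the strong Markov property, $G_{\eps'}(x,y)/G_{\eps'}(0)$ is the expectation of $e^{-\eps' T}$, where $T$ is the hitting time of $y$ from $x$. This ratio is nonincreasing in $\eps'$. The norm of a nonnegative matrix is monotone in its entries, so \eqref{eq:dominate} implies
\[
\theta\|V'^{1/2}G_{\eps_\theta}V'^{1/2}\|\le(1-\kappa)\,\theta bG_{\eps_\theta}(0)\le1-\kappa .
\]
By \eqref{eq:bs}, $\theta V'\preceq(1-\kappa)(L+\eps_\theta)$. Hence
\begin{equation}\label{eq:removed}
L-\theta V'\succeq(-\eps_\theta+\kappa\eps_\theta)I .
\end{equation}
The quadratic forms of $L-\theta V$ and $L-\theta V'$ agree on vectors that vanish at $x^\ast$. By the min-max principle, the gap of $L-\theta V$ is at least $\kappa\eps_\theta$.

\emph{Step 3: the gap for $\theta\le1$.}
By \eqref{eq:form}, the matrix $V_0^{-1}-G_S$ is positive semidefinite and annihilates $\mu$. By Lemma~\ref{lem:poincare}, its second eigenvalue is at least $J\Lambda^{-5}$. Let $\varphi\in\mathbb R^S$ be a unit vector and $\varphi'$ its component orthogonal to $\mu$. Then
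\[
\langle\varphi,(V_0^{-1}-G_S^\perp)\varphi\rangle\ge J\Lambda^{-5}\|\varphi'\|^2+\langle\omega,\varphi\rangle^2 .
\]
The outermost sphere of the funnel contributes $(2n)^{-1/2}$ to $\langle\omega,\mu\rangle$. So $\alpha=\langle\omega,\mu\rangle/\|\mu\|$ satisfies $\Lambda^{-15}/4\le\alpha^2\le1$. Either $\|\varphi'\|\ge\alpha/3$, or else $|\langle\omega,\varphi\rangle|\ge2\alpha/3-\alpha/3$. In both cases the right-hand side is at least $J\Lambda^{-5}\alpha^2/9\ge2J\Lambda^{-21}$.

Put $\zeta=J\Lambda^{-22}$. Lemma~\ref{lem:trunc} now gives $V^{-1}\succeq(1+\zeta)G^\perp_S$. By \eqref{eq:bs}, every unit vector $\phi$ orthogonal to $\plus$ satisfies $(1+\zeta)\langle\phi,V\phi\rangle\le\langle\phi,(L+\eps)\phi\rangle$. For $\theta\le1$ we obtain
\[
\langle\phi,(L-\theta V)\phi\rangle\ge \zeta/n-\eps\ge\Delta:=J\Lambda^{-24}.
\]
So the second eigenvalue of $L-\theta V$ is at least $\Delta$. The first is at most $0$, as the test vector $\plus$ shows.

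\emph{Step 4: Items 3 and 4.}
Step 3 gives the eigenvalue bound in Item~3. Expanding $\plus$ in the eigenbasis of $L-V$ gives
\[
0\ge\langle+|(L-V)\plus\ge-\eps_1+\Delta\bigl(1-\langle+|\psi_b\rangle^2\bigr).
\]
By \eqref{eq:energy}, $\langle+|\psi_b\rangle^2\ge1-2\Lambda^{-26}$. Testing \eqref{eq:removed} with $\theta=1$ on $\psi_b$ gives $b\,\psi_b(x^\ast)^2\ge\kappa\eps$.

For $s<1$, the Hamiltonian in Item~4 is $(1-s)(L-\theta V-I)$ with $\theta=s/(b(1-s))$. If $\theta\le1$, then $s\le1/2$ and the gap is at least $\Delta/2$. If $\theta\ge1$, the test vector $|x^\ast\rangle$ gives $\eps_\theta\ge\theta b-1$. By Step 2, the gap is then at least
\[
\kappa\max\{(1-s)\eps,\,2s-1\}\ge\kappa\eps/4 .
\]
The case $s=1$ follows by continuity. By \eqref{eq:params} and Lemma~\ref{lem:trunc}, $\Delta$ and $\kappa\eps$ are at least $\Lambda^{-O(1)}$.

\emph{Step 5: Item 2.}
On $S_0$, the potential does not depend on the maze. At any other well, $\widetilde\psi/\mu=G(0)+J\xi$ for a number $\xi$. Inside a subdivided edge $\xi=2$, by linear interpolation. At $x^\ast$ we have $\xi=\Lambda^{-7}$, so $b$ does not depend on the maze. At a maze vertex $v$,
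\[
\xi=(1-1/d)\deg v+\sigma(v)/d+\mathbf 1[v=\vin]+\Lambda^7\,\mathbf 1[v=\vout].
\]
By Lemma~\ref{lem:place}, one maze query therefore determines $V(x)$. The same formulas show that the profile determines $|S|$ and $\sum_xV(x)$, and hence the value of $H$ outside $S$.
\end{proof}

% ==================================================
\section{Analysis of a Self-Similar Maze}\label{sec:maze}

Throughout this section, fix an integer $p\ge4$ and put
\[
A=3^{2^{p-1}}/16,\qquad \ell=\lceil3(2A)^{p+1}\rceil .
\]

\begin{theorem}[Hard mazes]\label{th:maze}
For all sufficiently large $r$, there is a distribution on $(9\ell r,\,2^{7r})$-mazes with a common profile such that every classical algorithm making at most $A^{r/2}$ maze queries outputs the name of $\vout$ with probability $o(1)$ as $r\to\infty$.
\end{theorem}

\subsection{Construction}

\paragraph{Weighted trees.}
Let $\Gamma_0$ be a single edge $\sv\tv$ of weight $1$, and put $U(\sv)=U(\tv)=1$. To obtain $\Gamma_k$ from $\Gamma_{k-1}$, replace every edge $xy$, of weight $w$, by the following:
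\begin{itemize}
\item a \emph{midpoint} $v_0$, joined to $x$ and to $y$ by edges of weight $w$;
\item a \emph{corridor} $v_0v_1\cdots v_\ell$, in which the edge $v_{i-1}v_i$ has weight $8\cdot14^{i-1}w$.
\end{itemize}
Old vertices keep their value of $U$, and
\[
U(v_i)=4^{-i}\bigl(U(x)+U(y)\bigr)/3\qquad(0\le i\le\ell).
\]
The new vertices have \emph{generation} $k$, and $v_\ell$ is a \emph{tip}. The leaves of $\Gamma_k$ are $\sv$, $\tv$ and the tips. The path from $\sv$ to $\tv$ is the \emph{backbone}.

The tree $\Gamma_k$ has an automorphism exchanging $\sv$ and $\tv$. For $j\le k$, it is obtained from $\Gamma_j$ by replacing each edge with a copy of $\Gamma_{k-j}$ whose weights are rescaled.

Let $w(x)$ be the total weight of the edges at $x$, and put $\pi(x,y)=30\,w(xy)/w(x)$. These numbers are integers. They are $3,3,24$ at a midpoint, $2,28$ inside a corridor, and $30$ at a leaf. Later rounds do not change them. The \emph{port multiset} of $x$ contains $\pi(x,y)$ copies of each neighbor $y$.

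\begin{lemma}[Only leaves are visible]\label{lem:ratio}
In $\Gamma_k$, let $\lambda_k(x)=\sum_y w(xy)U(y)/(w(x)U(x))$. If $x$ is not a leaf, then $\lambda_k(x)=1/2$. If $x$ is a leaf, then $\lambda_k(x)$ depends only on $k$ and the generation of $x$.
\end{lemma}
\begin{proof}
A new midpoint has $\lambda_k=(3+8/4)/10=1/2$. A new inner corridor vertex has $\lambda_k=(4+14/4)/15=1/2$. A new tip has $\lambda_k=4$. An old vertex has $\lambda_k=(1+\lambda_{k-1})/3$, and this map fixes $1/2$. Finally $\lambda_0(\sv)=\lambda_0(\tv)=1$.
\end{proof}

\paragraph{The random maze.}
Put $N=4^{\ell r}$ and $m=9\ell r$. For each vertex $x$ of $\Gamma_r$, take a class $\mathcal C_x$ of $Nw(x)$ vertices, on which $u=N^{-1/2}U(x)$. Independently at each vertex of $\mathcal C_x$, assign the port multiset of $x$ to the ports $1,\dots,30$ in uniformly random order. For each edge $xy$ of $\Gamma_r$, there are $30Nw(xy)$ ports in $\mathcal C_x$ assigned to $y$, and equally many in $\mathcal C_y$ assigned to $x$. Join them by a uniformly random perfect matching.

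Add two complete $4$-ary trees of depth $\ell r$. One has root $\vin$ and leaf set $\mathcal C_\sv$. The other has root $\vout$ and leaf set $\mathcal C_\tv$. Their ports are fixed, and their leaves use port $31$. At depth $j$ in these trees put $u=2^{-j}$, which agrees with the earlier definition on the leaves. Give all vertices other than $\vin$ distinct, uniformly random nonzero names.

\begin{lemma}[Maze axioms]\label{lem:axioms}
For large $r$, every outcome is an $(m,2^{7r})$-maze, and all outcomes have the same profile.
\end{lemma}
\begin{proof}
See Section~\ref{sub:axioms}.
\end{proof}

\subsection{The exploration game}

A \emph{cover} of $\Gamma_k$ is an infinite $29$-ary tree in which each node has a hidden \emph{type}, a vertex of $\Gamma_k$. Suppose that a node has type $x$ and its parent has type $y$. Then the types of its children are a fresh, uniformly random ordering of the port multiset of $x$ with one copy of $y$ removed. In a cover \emph{started at} $x$, the root has type $x$ and a specified neighbor of $x$ plays the role of its parent.

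An \emph{explorer} is a randomized procedure that starts from the root and makes a bounded number of steps. In each step it reveals a child of a known node and sees its \emph{mark}. The mark is the generation of the type if the type is a tip, and is blank otherwise. The explorer may stop at any time. It is \emph{$i$-blind} if the marks $1,\dots,i$ are shown to it as blank.

Let $W$ be a set of non-root nodes, defined in terms of the types. Let $T_W$ be the number of steps up to and including the first that reveals a node of $W$, or the total number of steps if there is none. The \emph{rate} of $W$ against a class of explorers is the least $\rho$ such that every explorer in the class satisfies
\[
\Pr[\text{a node of $W$ is revealed}]\le\rho\,\E[T_W].
\]
All rates below lie in $(0,1]$. Let $\rho_k$ be the rate of the nodes of type $\tv$, against all explorers, in the cover of $\Gamma_k$ started at $\sv$.

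\begin{proposition}[Crossing is expensive]\label{prop:rate}
For all $k\ge0$ we have $\rho_k\le\ell A^{-k}$.
\end{proposition}

The proof uses three lemmas and the following \emph{subtree principle}. Fix a node $\nu$. Condition on the explorer's coins and on the types of all nodes that are not proper descendants of $\nu$. The subtree at $\nu$ is then a cover started at the type of $\nu$. The steps made inside it are those of an explorer of this cover, because the outcome of every other step is already determined. If the original explorer is $i$-blind, so is the induced one.

A node is a \emph{$j$-arrival} if its type is a non-leaf vertex of $\Gamma_j$ and its nearest proper ancestor with type in $\Gamma_j$, if there is one, has a different type. It is \emph{crossed} when the explorer reveals a descendant whose type is a different vertex of $\Gamma_j$.

\begin{lemma}[Counting crossings]\label{lem:cross}
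Let $1\le j\le k$, and consider an explorer of one or more independent covers of $\Gamma_k$. Whenever it reveals a node whose type is a leaf of $\Gamma_j$, allow it to learn the types of that node and its ancestors. If it makes $T$ steps, then the expected number of crossed $j$-arrivals is at most $\rho_{k-j}\E[T]$.
\end{lemma}
\begin{proof}
Apply the subtree principle to a node $\nu$. The conditioning determines whether $\nu$ is a $j$-arrival. Suppose that it is, and let $x$ be its type.

Until $\nu$ is crossed, all types revealed below $\nu$ lie in the copies of $\Gamma_{k-j}$ that meet at $x$. Identify these copies with $\Gamma_{k-j}$, sending $x$ to $\sv$. Cut the subtree at the first nodes whose type is in $\Gamma_j\setminus\{x\}$. After the identification, it is distributed as the cover of $\Gamma_{k-j}$ started at $\sv$ and cut at type $\tv$.

Before the crossing, no node revealed below $\nu$ has a leaf of $\Gamma_j$ as its type. So the explorer sees only the marks of this smaller cover, shifted by $j$. Hence $\nu$ is crossed with probability at most $\rho_{k-j}$ times the expected number of steps made below $\nu$ up to the crossing.

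Each such step reveals a node whose nearest proper ancestor among the $j$-arrivals is $\nu$. No step is therefore counted twice, and summing over $\nu$ proves the lemma.
\end{proof}

Now fix $k$. Let $x_0=\sv$, and let $x_{q+1}$ be the midpoint of the edge $x_q\tv$ of $\Gamma_q$. Let $W_i$ be the set of nodes of type $\tv$ that have no ancestor whose type is a tip of generation at most $i$. For $0\le q\le i\le k$, let $R(i,q)$ be the rate of $W_i$ against $i$-blind explorers in the cover of $\Gamma_k$ started at $x_q$, maximized over the choice of parent. In particular $\rho_k=R(0,0)$.

\begin{lemma}[Hiding one more generation]\label{lem:hide}
For $0\le q\le i<k$,
\[
R(i,q)\le2R(i+1,q)+2\rho_{k-i-1}/\ell .
\]
\end{lemma}
\begin{proof}
Put $\varrho=\rho_{k-i-1}/\ell$ and $T_0=\lfloor1/\varrho\rfloor$. Take an $i$-blind explorer. Halt it as soon as it reveals a node of $W_i$ or a tip of generation $i+1$. Let $T\le T_{W_i}$ be its number of steps, and let $B$ be the event that it halts at such a tip.

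A path from the backbone to such a tip runs through its whole corridor. It therefore contains at least $\ell$ crossed $(i+1)$-arrivals. The halting rule is allowed in Lemma~\ref{lem:cross} with $j=i+1$, so $\Pr[B]\le\varrho\,\E[T]$. By Markov's inequality, also $\Pr[T>T_0]\le\varrho\,\E[T]$.

Define an $(i+1)$-blind explorer by running the original procedure for at most $T_0$ steps, with the mark $i+1$ shown as blank. On the same cover and coins, the two runs agree for the first $\min\{T,T_0\}$ steps. Let $T'$ be the value of $T_{W_{i+1}}$ for the new explorer. Outside $B$, a node of $W_i$ revealed at step $T$ belongs to $W_{i+1}$. Hence $T'\le T+T_0\mathbf 1_B$, and $\E[T']\le2\E[T]$.

If the original explorer finds $W_i$, then $B$ occurs, or $T>T_0$, or the new explorer finds $W_{i+1}$. These three events have total probability at most $(2\varrho+2R(i+1,q))\E[T]$.
\end{proof}

\begin{lemma}[Blind progress is rare]\label{lem:blind}
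If $i=q+p+1\le k$, then $R(i,q)\le R(i,q+1)/(4A)$.
\end{lemma}
\begin{proof}
Put $\beta=3^{-2^{p-1}}=1/(16A)$. Call a node an \emph{anchor} if it is the first node of type $x_{q+1}$ on its path from the root, and that path contains no tip of generation at most $i$. Every node of $W_i$ lies below exactly one anchor, and belongs to the set $W_i$ of that anchor's subtree. By the subtree principle, every $i$-blind explorer satisfies
\begin{equation}\label{eq:anchor}
\Pr[W_i\text{ is found}]\le R(i,q+1)\;\E[\text{number of revealed nodes below anchors}].
\end{equation}

We show that a blind explorer cannot steer toward anchors. Call a node a \emph{junction} if its type is in $\Gamma_i$. The root is a junction. After a junction, a downward path stays in one copy of $\Gamma_{k-i}$ up to and including the next junction. Orient this copy so that the path starts at $\sv$. This assigns to each non-root node a \emph{position} in $\Gamma_{k-i}$.

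All children of a junction have the same position, however its ports are ordered. At any other node, the law of the children's positions depends only on earlier positions. We can therefore generate the cover in two stages. First generate all positions. Then, going down from the root, choose a fresh random ordering of the $29$ ports at each junction. Marks larger than $i$ are functions of the positions. Thus the first stage and the coins determine the set of revealed nodes.

Condition on these, and fix a revealed node. Along its path from the root, the type of the junctions changes exactly at the junctions with position $\tv$. These changes form a walk on $\Gamma_i$. Given the past, each move of the walk uses a uniformly random one of $29$ of the $30$ ports. Extend the walk indefinitely by the same rule.

To reach $x_{q+1}$ from $x_q$, the walk must pass $2^{p-1}$ backbone midpoints of generation $i$. On first reaching such a midpoint, it moves along the backbone with probability at most $6/29$. Otherwise it enters the corridor, where each move is backward with probability at most $2/29$. By the gambler's ruin bound, it returns to the midpoint before reaching the tip with probability at most $2/27$. Since $6/29+2/27<1/3$, the node lies below an anchor with probability at most $\beta$.

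Put $\varrho=\beta R(i,q+1)$. By \eqref{eq:anchor}, an $i$-blind explorer finds $W_i$ with probability at most $\varrho$ times its expected \emph{total} number of steps. Apply this to a given explorer cut off after $T_0=\lfloor1/(2\varrho)\rfloor$ steps. If $P$ is the probability that it finds $W_i$ by then, we get
\[
P\le\varrho\bigl(\E[T_{W_i}]+T_0P\bigr),
\]
so $P\le2\varrho\,\E[T_{W_i}]$. Also $\Pr[T_{W_i}>T_0]\le2\varrho\,\E[T_{W_i}]$. Hence $R(i,q)\le4\varrho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We use induction on $k$. For $k\le p+1$ we have $\rho_k\le1\le\ell A^{-k}$. Let $k>p+1$, and assume that $\rho_j/\ell\le A^{-j}$ for all $j<k$. Put $R_q=R(q+p+1,q)$ for $0\le q\le k-p-1$. For $q<k-p-1$, Lemma~\ref{lem:blind} followed by Lemma~\ref{lem:hide} gives
\[
R_q\le\frac{R_{q+1}+A^{q+p+2-k}}{2A}.
\]
Starting from $R_{k-p-1}\le1$, downward induction gives $R_q\le A^{q+p+1-k}$. Applying Lemma~\ref{lem:hide} with $q=0$ and $i=0,\dots,p$, we conclude that
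\[
\rho_k\le2^{p+1}R_0+\sum_{j=1}^{p+1}2^jA^{j-k}\le3(2A)^{p+1}A^{-k}\le\ell A^{-k}.\qedhere
\]
\end{proof}

\subsection{The lower bound for mazes}

\begin{proof}[Proof of Theorem~\ref{th:maze}]
Use the random maze above and Lemma~\ref{lem:axioms}. Treat the output as a final query, so that there are $Q\le A^{r/2}+1$ queries. Give the algorithm the whole tree rooted at $\vin$, with its names, for free.

Reveal the rest of the maze only as the queries require. Call a vertex of a class $\mathcal C_x$ \emph{touched} once it has been queried or a matching edge at it has been revealed. Stop the run when a vertex of $\mathcal C_\tv$ is touched. Call the run \emph{regular} if no query guesses the name of a vertex not yet seen, and every newly revealed matching edge leads to an untouched vertex.

The maze has at most $2^{7\ell r}$ vertices (see Section~\ref{sub:axioms}), so each guess succeeds with probability $O(1/N)$. At most $31Q$ vertices are touched. Every class has at least $N$ vertices, all with the same port multiset. So each new edge leads to a touched vertex with probability $O(Q/N)$. The run is therefore regular with probability $1-O(Q^2/N)$. A regular run must touch $\mathcal C_\tv$ before it can query $\vout$.

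Suppose that a new edge leads to an untouched vertex. Its arrival port is uniform, and the other $29$ ports are assigned in uniformly random order. Its name is a uniformly random fresh string, or a uniformly random untouched name in $\mathcal C_\sv$ if the vertex lies in that class. Its side is determined by parity. By Lemma~\ref{lem:ratio}, its value of $\sigma$ is determined by its mark and by whether it lies in $\mathcal C_\sv$ or $\mathcal C_\tv$.

The run can thus be coupled step by step, until regularity fails, with an explorer of independent covers of $\Gamma_r$. These covers are started at the neighbor of $\sv$, with $\sv$ as parent. The explorer makes at most $30Q$ steps and also recognizes the types $\sv$ and $\tv$.

To reach type $\tv$, the explorer must cross a $1$-arrival of type $x_1$. By Lemma~\ref{lem:cross} with $j=1$ and Proposition~\ref{prop:rate}, the algorithm succeeds with probability at most
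\[
30Q\,\ell A^{1-r}+O(Q^2/4^{\ell r})=o(1).\qedhere
\]
\end{proof}

% ==================================================
\section{Proof of the Main Results}\label{sec:proof}

We use the following case of the adiabatic theorem \cite{JRS07}. Suppose that a linear path between Hamiltonians of norm at most $1$ has a nondegenerate ground state and gap at least $\Delta\in(0,1]$ throughout. Then evolution along it for a sufficiently large time $O(\Delta^{-3})$ takes the initial ground state to a state whose squared overlap with the final ground state is at least $0.95$. For our Hamiltonians, a product formula simulates this evolution to small constant error with $\mathrm{poly}(n/\Delta)$ gates and evaluations.

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:adiabatic}]
Fix $p\ge4$, so that $\ell\ge10^6$. For large $r$, the parameters $m=9\ell r$ and $\Lambda=2^{7r}$ satisfy the hypotheses of Theorem~\ref{th:embed}. Let $\mathcal H_n$ consist of the cost functions obtained from the mazes of Theorem~\ref{th:maze}. For Theorem~\ref{th:adiabatic}, use the functions $F=g_{1/2}(H)$, which have the same minimizers. We have
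\[
54000\,\ell r\le n\le63000\,\ell r .
\]
Item~1 of Theorem~\ref{th:embed} gives \eqref{eq:star} with $\gamma=1/(9000\,\ell)$.

Item~3 and Theorem~\ref{th:dpcb} bound the running time of the short-path algorithm. Item~4 and the adiabatic theorem bound that of the adiabatic algorithm. Both are at most $\Lambda^{c_1}=2^{7c_1r}$, where $c_1$ is an absolute constant that does not depend on $p$.

By Items~1 and~2, a classical algorithm that minimizes $H$ or $F$ with $Q$ evaluations finds the name of $\vout$ with $Q$ maze queries. By Theorem~\ref{th:maze}, success probability $1/2$ requires $Q>A^{r/2}$ for large $r$.

Choose the least $p\ge4$ with $\log_2A\ge18c_1C$, and put $\delta=7c_1/(54000\,\ell)$. Then $7c_1r\le\delta n\le9c_1r$. The quantum running times are therefore at most $2^{\delta n}$, and $A^{r/2}\ge2^{C\delta n}$. Finally $2^p=O(C)$, so $\log\ell=O(p2^p)=O(C\log C)$.
\end{proof}

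% ==================================================
\section{Technical Details}\label{sec:details}

\subsection{Placing the wells}\label{sub:place}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Since $n_0\ge6m$, the Gilbert--Varshamov bound gives a binary code of length $n_0$ with $2^m$ words and minimum distance at least $n_0/4$. Append to each word its complement. This encodes each name $v$ as a set $\enc(v)\subseteq[2n_0]$ of size $n_0$, with $|\enc(v)\setminus\enc(v')|\ge n_0/4$ for $v\ne v'$.

The \emph{color} of an edge is the pair formed by its port at the even end and its port at the odd end. Edges with a common endpoint have different colors. Reserve an even register and an odd register of $2n_0$ bits each. Reserve a block of $n_0$ bits for each of the $31^2$ colors, one for the stem, and one for $x^\ast$. This uses $967n_0\le n$ bits.

Place a maze vertex $v$ at the point that has $\enc(v)$ in the register of its side and zeros elsewhere. Route an edge from an even vertex $v$ to an odd vertex $v'$ in four phases, each with $n_0$ single-bit flips in a fixed order:
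\begin{center}
fill the color block,\quad write $\enc(v')$,\quad erase $\enc(v)$,\quad empty the color block.
\end{center}
Put a well after every $h$ flips. The stem starts at $\vin$, fills its own block, and then sets all remaining bits to one, again with a well after every $h$ flips. The point $x^\ast$ is obtained from $\vout$ by setting the first $h$ bits of its own block. Item~2 is immediate.

For Item~1, consider two wells on edge routes.
\begin{itemize}
\item Suppose that they lie on the same route. Their Hamming distance equals their distance along the route, unless one is in the first phase and the other in the last. In that case it is at least $2n_0$.
\item Suppose that the two edges have no common endpoint. One register of the first well holds a complete codeword. The same register of the second holds a subset of a different codeword. The distance is at least $n_0/4$.
\item Suppose that the edges are distinct and share an endpoint. Their color blocks are different. Let $i$ and $i'$ be the numbers of ones in them. The distance is at least $i+i'$. If $i+i'<n_0$, both wells are in a first or last phase. If these phases belong to the same maze vertex, the wells are at distance at most $(i+i')/h$ in $\mathcal W$. Otherwise the name registers differ in at least $n_0/4$ bits.
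\end{itemize}
The first phase of the stem and the edge to $x^\ast$ behave like end phases of edges with new colors. Later stem wells differ from all wells off the stem in the whole stem block. The stem never flips a bit twice. This proves Item~1.

Every well off the stem has a complete codeword in some register. Any such codeword names an endpoint of its edge, or names $\vout$ in the case of $x^\ast$. One query at that name determines all routes through the vertex, which proves Item~3.
\end{proof}

\subsection{Estimates for the Green's function}\label{sub:trunc}

\begin{lemma}\label{lem:green}
The function $G(j)$ is nonincreasing in $j$, and $1/G(0)\le1-1/(2n)$. For $1\le j\le n$,
\[
\frac12\Bigl(\frac j{en}\Bigr)^j\le G(j)\le n^2\Big/\binom nj+2^{1+m-n}.
\]
\end{lemma}
\begin{proof}
We have $G(j)=\int_0^\infty e^{-\eps t}q_t^{\,j}(1-q_t)^{n-j}\,dt$, where $q_t=(1-e^{-2t/n})/2\le1/2$. This gives monotonicity. The factor $q_t^{\,j}(1-q_t)^{n-j}$ is always at most $1/\binom nj$, and it is at most $2^{1-n}$ for $t\ge n^2$. Since $\eps\ge2^{-m}$, the upper bound follows.

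The equation $(L+\eps)G=I$ gives $(1+\eps)G(0)=1+G(1)$ and $(1+\eps)G(j)\ge(j/n)G(j-1)$. As $\eps\le1/(4n)$, these imply $1/G(0)\le1-1/(2n)$ and $G(j)\ge j!/(2n^j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Since $n/h\ge10^7$, we have $(4e)^h\le\tau^{-1/4}$. Lemma~\ref{lem:green} gives $G(0)\ge1$ and
\[
\tau^2\le\tfrac12e^{-h}\tau\le J\le1,\qquad
G(2h)\le2n^24^h\tau^2\le4n^2\tau^{3/4}J .
\]
It also gives $G(n_0/4)\le2^{-17m}$ and $G(j)\le2^{-0.9n}$ for $j\ge0.49n$.

The difference $\psi(x)-\widetilde\psi(x)$ is a sum of omitted nonnegative terms. We bound each kind relative to $\mu(x)$. The wells have total amplitude at most $2^{2m}$, and each has amplitude at least $2^{-m}$. The funnel has total amplitude at most $n2^{n/2}$, and each of its points has amplitude at least $2^{-n/2}$.
\begin{itemize}
\item Let $x$ be a well. Every omitted well is at distance at least $2$ from $x$ in $\mathcal W$. At most $n$ wells are at distance less than $n_0/(4h)=d/16$ from $x$. By (M1), each has amplitude at most $16\Lambda^7a(x)$. By Lemma~\ref{lem:place}, the omitted ones contribute at most $16n\Lambda^7G(2h)\le J\Lambda^{-60}$.
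\item All other wells are at Hamming distance at least $n_0/4$ from the well $x$. They contribute at most $2^{3m}G(n_0/4)\le2^{-14m}$.
\item The remaining omitted terms join the funnel to a well outside $S_0$, in either direction. Their Hamming distance is at least $n/2-3n_0\ge0.49n$. They contribute at most $2^{-n/3}$.
\end{itemize}
On $S$ we have $\psi/\mu\le\|G_S\|\,\|\mu\|\,2^{n/2}\le2^n$. Rounding therefore decreases $\widetilde\psi/\mu$ by at most $2^{-3n}2^{2n}=2^{-n}$. Since $J\Lambda^{-60}\ge2^{-m}$, the four errors sum to at most $J\Lambda^{-50}$.

Finally $\widetilde\psi\ge G(0)\mu$, so $V\le1-1/(2n)+2^{-3n}<1$.
\end{proof}

\subsection{The Poincar\'e inequality}\label{sub:poincare}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
By (M1) and (M2), the sum of $a^2$ over the subdivided maze is $O(n\Lambda)$. The stem and the funnel each have squared norm at most $n$. Hence
\begin{equation}\label{eq:mass}
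\sum_{x\ne x^\ast}\mu(x)^2=O(n\Lambda),
\end{equation}
and $\|\mu\|^2\le2\Lambda^{14}$.

Put $D=\mathcal E(f)/J$ and $f_0=f-f(\vin)$. For an edge $e=xy$, write $\nabla_e=f(x)-f(y)$. Dropping terms in \eqref{eq:form} and using $G(1)\ge J$ gives
\begin{equation}\label{eq:twoforms}
\sum_{e=xy\in\mathcal W}a(x)a(y)\nabla_e^2\le D,\qquad
\sum_{\substack{e=xy\text{ a cube edge}\\ \text{in the funnel}}}a_F(x)a_F(y)\nabla_e^2\le D .
\end{equation}

\emph{The maze.} For a maze edge $vv'$, let $D_{vv'}$ be the part of the first sum that comes from its $d$ pieces. For every well $x$ on this edge, Cauchy--Schwarz and (M1) give
\[
\max\{u(v),u(v')\}^2\bigl(f(x)-f(v)\bigr)^2\le16d\,D_{vv'}\le nD_{vv'} .
\]
Taking $x=v'$ and using (M3), we get $\sum_vu(v)^2f_0(v)^2\le n\Lambda D$. For a general well $x$ on the edge,
\[
a(x)^2f_0(x)^2\le2nD_{vv'}+32u(v)^2f_0(v)^2 .
\]
So the sum of $a^2f_0^2$ over the subdivided maze is $O(n^2\Lambda D)$.

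\emph{The stem.} Each stem well, including $1^n$, has $f_0^2\le nD$ by Cauchy--Schwarz.

\emph{The funnel.} Starting at $1^n$, flip the bits in uniformly random order. After $j$ steps the point is uniform on the sphere of radius $j$. Step $i+1$ uses a uniformly random edge between the spheres of radii $i$ and $i+1$. There are at least $\bigl(\binom ni\binom n{i+1}\bigr)^{1/2}$ such edges. By Cauchy--Schwarz and \eqref{eq:twoforms}, the mean of $(f(x)-f(1^n))^2$ on each sphere of the funnel is at most $nD$. Hence $\sum_x a_F(x)^2f_0(x)^2=O(n^2D)$.

Since $f(x^\ast)=0$ and $u(\vout)=1$,
\[
f(\vin)^2\le2f_0(\vout)^2+2\bigl(f(\vout)-f(x^\ast)\bigr)^2=O(n\Lambda D).
\]
Combining these bounds with \eqref{eq:mass} gives $\|\mu f\|^2=O(n^2\Lambda^2D)\le\Lambda^5D$.
\end{proof}

\subsection{Verifying the maze axioms}\label{sub:axioms}

\begin{proof}[Proof of Lemma~\ref{lem:axioms}]
If $U(y)/U(x)\in[1/4,4]$ on an edge, then its midpoint has $U(v_0)/U(x)\in[5/12,5/3]$. By induction, adjacent values of $U$ differ by a factor at most $4$, and $4^{-(\ell+1)r}\le U\le1$ on $\Gamma_r$. This gives (M1) and $u\in[2^{-m},1]$. Each round multiplies the total edge weight by at most $14^\ell$. So the maze has at most $3N14^{\ell r}\le2^{7\ell r}$ vertices.

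Count the layers of the two $4$-ary trees as classes too. The classes then form a tree $\widehat\Gamma$, which we root at $\{\vin\}$. Its depth is at most $2\ell r+(\ell+1)2^r$. The edges between two adjacent classes form a biregular \emph{bundle}. It follows that the maze is bipartite and that its profile does not depend on the random choices. Its degree is at most $31$.

For an edge $e=xy$ of $\Gamma_k$, put $c(e)=w(e)U(x)U(y)$. Let $c^+(e)$ be the sum of $c$ over $e$ and all edges that $e$ separates from $\sv$. When $e$ is replaced, each of its two halves has value at least $c(e)/3$. The corridor edges have values $2(7/8)^{i-1}w(e)U(v_0)^2$. The new edges together have value at most
\[
\Bigl(\frac13+\frac{16}9\Bigr)w(e)\bigl(U(x)+U(y)\bigr)^2\le\frac{19}9\cdot\frac{25}4\,c(e)\le\frac{40}3\,c(e).
\]
A new corridor edge has $c^+\le8c$. By induction, the following hold in $\Gamma_r$: every edge has $c^+(e)\le40^rc(e)$, every backbone edge has $c(e)\ge3^{-r}$, and $\sum_ec(e)\le14^r$.

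For an edge $e$ of $\widehat\Gamma$, let $\hat c(e)$ be the sum of $u(v)u(v')$ over its bundle. It equals $30c(e)$ for $e\in\Gamma_r$, and $2$ in the $4$-ary trees. Let $M(e)$ be the sum of $u^2$ over all classes below $e$. By (M1), the sum of $u^2$ over a non-root class is at most four times the value of $\hat c$ on its parent edge. Hence $\sum_vu(v)^2=O(14^r+\ell r)$, which gives (M2).

If $e$ is off the path from $\vin$ to $\vout$, then $M(e)\le4\cdot40^r\hat c(e)$. If $e$ is on that path, then $\hat c(e)\ge3^{-r}$. For large $r$, both cases give $M(e)=O(42^r)\,\hat c(e)$.

Let $\overline\nabla_e$ be the mean of $(f(v)-f(v'))^2$ over the bundle $e$. Start at a uniformly random vertex of a class, and repeatedly follow a uniformly random edge to the parent class. By biregularity, each edge used is uniform in its bundle. Apply Cauchy--Schwarz along this path and sum over the classes. This gives
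\[
\sum_vu(v)^2\bigl(f(v)-f(\vin)\bigr)^2
\le\bigl(2\ell r+(\ell+1)2^r\bigr)\sum_eM(e)\overline\nabla_e
\le O(\ell\,84^r)\sum_e\hat c(e)\overline\nabla_e .
\]
The last sum is the edge sum in (M3), and $O(\ell\,84^r)\le2^{7r}$ for large $r$.
\end{proof}

% ==================================================
\section{Concluding Remarks}\label{sec:conclusion}

\paragraph{Limits of dequantization.}
Our Hamiltonians have no sign problem, use the standard transverse field, and come from cost functions with a thin near-optimal set. These three properties together do not bound the degree of the quantum speedup. A dequantization theorem must use something more, such as a large spectral gap or the algebraic form of the cost function.

\paragraph{Size of the separation.}
In terms of the quantum exponent $\delta$, we prove a speedup of degree $\Omega(\log(1/\delta)/\log\log(1/\delta))$. We do not claim that this is optimal. Theorem~\ref{th:embed} changes the number of bits and the quantum exponent only by constant factors, so harder mazes would improve the result directly.

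\paragraph{Explicit cost functions.}
The lower bound depends on random names that hide the classes of the maze. It remains open whether the short-path algorithm has a super-quadratic advantage on a natural, explicitly given optimization problem.

% ==================================================
\end{document}
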